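\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\Rlow}{\underline{R}}
\newcommand{\Rup}{\overline{R}}
\newcommand{\cvar}{\operatorname{CVar}}
\newcommand{\esssup}{\operatorname{ess\,sup}}
\newcommand{\essinf}{\operatorname{ess\,inf}}
\newcommand{\id}{\operatorname{id}}
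\newcommand{\wdt}{\operatorname{width}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\fl}[2]{\lfloor #1\rfloor_{#2}}

\title{Risk Measures and Finitely Valued Gambles:\\ Higher Strata and Exact Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fr\"ohlich and Williamson stratified the law invariant coherent risk measures by their upper probabilities, and identified the smallest and largest member of each stratum whose fundamental function $\phi$ is concave. We extend this theorem to all strata, and to the finer strata obtained by prescribing the risk of every gamble with at most $k+1$ values. We then determine exactly how wide such a stratum can be. On losses in $[0,1]$, the sharp bound on the disagreement of two members is $1/e$ for $k=1$, $1/(e^2-e)$ for $k=2$, and in general the reciprocal of the renewal function of the uniform distribution. We also find the optimal norm equivalence constants for every $k$. Given $\phi'(0)=L$, the optimal constant is $1+\Theta(k^{-1}\log L)$, whereas the earlier constant can be arbitrarily close to $L$. Finally, we show that an upper probability determines its risk measure only for mixtures of the expectation with one conditional value at risk.
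\end{abstract}

\section{Introduction}

A machine learning system that aggregates its losses with a coherent risk measure \citep{artzner1999coherent} can be made sensitive to rare failures and to shifts in the data. Its designer must then select one risk measure from an infinite dimensional family. A natural way to begin is to assess simple situations, such as a unit loss that occurs with probability $t$. These assessments are useful to the extent that they constrain the risk of the complicated losses met in training. In this paper we compute how strong the constraint is.

\subsection{Events and Gambles}
\label{sec:earlier}

An upper probability on events can have many coherent extensions to gambles, the largest of which is the \emph{natural extension} \citep{walley1991statistical}. For a law invariant risk measure, the upper probability is a function $\phi$ of the base probability, called the \emph{fundamental function}. Building on the theory of rearrangement invariant spaces \citep{bennett1988}, \citet[Sections 4.8 and 4.9]{fw2024} grouped risk measures into strata according to $\phi$. Their central result is that, for concave $\phi$, every member $R$ of the stratum satisfies
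\begin{equation}
\label{eq:fw}
TM_\phi\le R\le\Lambda_\phi ,
\end{equation}
and that both bounds belong to the stratum. Here $\Lambda_\phi$ is the spectral risk measure (Lorentz norm) and $TM_\phi$ is their translation equivariant Marcinkiewicz norm. They showed that the two ends coincide for mixtures of the expectation with a conditional value at risk. If $\phi'(0)<\infty$, they bounded the ratio of the two ends on nonnegative losses by
\begin{equation}
\label{eq:K}
K=\frac{1}{\phi(1/\phi'(0))} ,
\end{equation}
and if $\phi(0+)=0$ and $\phi'(0)=\infty$, they proved that the ratio is unbounded. The link to tail sensitivity is developed in \citet{fw2023}.

Related questions have been studied elsewhere. \citet{delbaen2013} compared an expectile with the spectral risk measure that has the same values on events. On a finite possibility space, \citet{skulj2016} gave an algorithm for the largest distance between coherent extensions of finitely many assessments. \citet{kania2026} reconstructs a law invariant coherent risk measure from its restrictions to all dyadic partitions, by means of conditional expectations, and expresses its moduli of continuity through $\phi$. To our knowledge, the sharp constants in \eqref{eq:fw}, the full list of its cases of equality, and its analogue for gambles with more than two values have not been determined.

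\subsection{Contributions}

We say that two risk measures lie in the same \emph{stratum of order $k$} if they agree on all gambles with at most $k+1$ values. Order one is the stratification of Fr\"ohlich and Williamson.

In Section~\ref{sec:strata} we extend \eqref{eq:fw} to every order, with no concavity assumption (Theorem~\ref{thm:extremes}). We prove that at order one the mixtures mentioned above are the only cases in which a stratum is a single point, and we settle the same question for spectral risk measures at every order (Theorem~\ref{thm:collapse}).

Our main results are in Section~\ref{sec:width}. Theorem~\ref{thm:frontier} gives the exact upper limit on the risk that one member of a stratum can assign to a bounded loss, as a function of the risk assigned by another. It holds without law invariance and is sharp with it. Theorem~\ref{thm:ratio} gives the optimal norm equivalence constants in terms of $\phi'(0)$ and of $\phi(0+)$, for every $k$. Theorem~\ref{thm:scales} estimates the width of each individual stratum from both sides. In particular, the constant $K$ can always be replaced by $4+4\log_2K$. Longer proofs are collected in Appendix~\ref{app:proofs}.

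\section{Law Invariant Coherent Risk Measures}
\label{sec:prelim}

We work on $[0,1]$ with Lebesgue measure $\mu$. A \emph{gamble} is an element $X\in\cL^\infty$, and positive values are losses. We write $X^*$ for the nonincreasing function with the same law as $X$, and $\chi_E$ for the indicator of $E$. A \emph{coherent risk measure} is a functional $R:\cL^\infty\to\mR$ that is positively homogeneous, subadditive and monotone, and satisfies $R(X+c)=R(X)+c$ for constants $c$. Such a functional is $1$-Lipschitz for $\|\cdot\|_\infty$. We denote the class of law invariant coherent risk measures by $\fR$. It is closed under pointwise maxima.

\subsection{Distortions and Kusuoka Sets}

For a gamble $X\ge0$, let $\nu_X$ be the image of Lebesgue measure on $[0,\|X\|_\infty)$ under the map $x\mapsto\mu(X>x)$. It is a finite measure on $(0,1]$. If $X=\sum_jc_j\chi_{[0,s_j]}$ with $c_j\ge0$ and $s_j>0$, then $\nu_X$ consists of masses $c_j$ at the points $s_j$. For a nondecreasing $\psi$ on $[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$, the Choquet integral is
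\[
\Lambda_\psi(X)\coloneqq\int_0^\infty\psi(\mu(X>x))\dd x=\int\psi\dd\nu_X ,
\]
extended to all gambles by translation.

Let $\Phi$ be the set of concave functions $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$. These are nondecreasing, continuous on $(0,1]$, and at least as large as the identity $\id$. For $\psi\in\Phi$ we call $\Lambda_\psi$ \emph{spectral}, allowing a jump of $\psi$ at $0$. The choice $\psi(s)=\min\{s/(1-\alpha),1\}$ gives the conditional value at risk $\cvar_\alpha$ for $0\le\alpha<1$, and $\psi=\chi_{(0,1]}$ gives $\cvar_1\coloneqq\esssup$.

We use two published results.
\begin{enumerate}[label=\textbf{F\arabic*.},ref=F\arabic*]
\item\label{F1} A functional $R$ belongs to $\fR$ if and only if $R=\sup_{\psi\in\cZ}\Lambda_\psi$ for some nonempty $\cZ\subseteq\Phi$, called a \emph{Kusuoka set} of $R$ \citep{kusuoka2001,jouini2006}.
\item\label{F2} If $R\in\fR$ and $\cP$ is a finite measurable partition, then $R(\E[X\mid\cP])\le R(X)$ for every gamble $X$ \citep[Section 4.5]{follmer2016}.
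\end{enumerate}

\subsection{Fundamental Functions}

The fundamental function of $R\in\fR$ is $\phi(t)\coloneqq R(\chi_{[0,t]})=\sup_{\psi\in\cZ}\psi(t)$. Thus $\E\le R\le\Lambda_\phi$. A supremum of concave functions need not be concave, so \eqref{eq:fw} does not cover all of $\fR$. The following properties do survive the supremum. With $g\coloneqq\phi-\id$,
\begin{equation}
\label{eq:star}
\frac{g(t)}{t}\ \text{ is nonincreasing}\qquad\text{and}\qquad\frac{g(t)}{1-t}\ \text{ is nondecreasing on }(0,1).
\end{equation}
These are the star-shapedness conditions of \citet{kadane1996}. Both $\phi$ and $\phi^*(t)\coloneqq t/\phi(t)$ are nondecreasing, and hence both are continuous on $(0,1]$. We put $\phi'(0)\coloneqq\sup_{t>0}\phi(t)/t\in[1,\infty]$.

\begin{remark}
\citet{fw2024} work with translation equivariant function norms on all nonnegative measurable functions. On bounded functions such a norm is the restriction of a member of $\fR$, and by the Fatou property it equals $\sup_nR(\min\{X,n\})$ in general. Our comparisons of the form $R\le C\cdot S$ therefore hold in their setting too.
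\end{remark}

\section{Strata of Higher Order}
\label{sec:strata}

Throughout, $k\ge1$ is an integer.

\begin{definition}
Let $\cG_k$ be the set of gambles that take at most $k+1$ values. The \emph{stratum of order $k$} of $R\in\fR$ is
\[
[R]_k\coloneqq\{S\in\fR: S(Y)=R(Y)\text{ for all }Y\in\cG_k\}.
\]
\end{definition}

Every element of $\cG_1$ has the form $c+d\chi_E$ with $d\ge0$. Hence $[R]_1$ consists of the risk measures with the same fundamental function as $R$.

\subsection{The Extremal Members}

Let $\cT_k$ be the family of subsets of $(0,1)$ with at most $k$ points. For $T\in\cT_k$, we call the points of $T\cup\{0,1\}$ \emph{nodes}. They cut $[0,1]$ into a partition $\cP_T$. We write $\psi_T$ for the piecewise affine function that interpolates $\psi$ at the nodes. If $\psi\in\Phi$, then $\psi_T\in\Phi$ and $\psi_T\le\psi$.

\begin{theorem}
\label{thm:extremes}
Let $R\in\fR$ have Kusuoka set $\cZ$. The stratum $[R]_k$ has the smallest member
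\begin{equation}
\label{eq:low}
\Rlow_k(X)\coloneqq\sup_{T\in\cT_k}R\big(\E[X^*\mid\cP_T]\big)=\sup_{\psi\in\cZ}\,\sup_{T\in\cT_k}\Lambda_{\psi_T}(X),
\end{equation}
and its largest member is the natural extension
\[
\Rup_k(X)\coloneqq\inf\Big\{\sum_{i=1}^nR(Y_i): n\ge1,\ Y_i\in\cG_k,\ X\le\sum_{i=1}^nY_i\Big\}.
\]
\end{theorem}

\begin{proof}
Let $0=t_0<t_1<\dots<t_l=1$ be the nodes of $T$. Since $\E[X^*\mid\cP_T]$ is a nonincreasing step function,
\[
\Lambda_\psi\big(\E[X^*\mid\cP_T]\big)=\sum_{i=1}^{l}\frac{\psi(t_i)-\psi(t_{i-1})}{t_i-t_{i-1}}\int_{t_{i-1}}^{t_i}X^*\dd\mu=\Lambda_{\psi_T}(X).
\]
This proves the equality in \eqref{eq:low}, and \ref{F1} gives $\Rlow_k\in\fR$. For $S\in[R]_k$, \ref{F2} gives
\[
R\big(\E[X^*\mid\cP_T]\big)=S\big(\E[X^*\mid\cP_T]\big)\le S(X).
\]
So $\Rlow_k\le S$, and in particular $\Rlow_k\le R$. If $X\in\cG_k$, taking for $T$ the jump points of $X^*$ shows that $\Rlow_k(X)=R(X)$.

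Monotonicity and subadditivity give $S\le\Rup_k$ for all $S\in[R]_k$. Taking $n=1$ then shows that $\Rup_k=R$ on $\cG_k$. Coherence of $\Rup_k$ is immediate from its definition, because $\cG_k$ is closed under translation and positive scaling. Two simple gambles with the same law differ by a measure preserving bijection of $[0,1]$ modulo null sets. Such a map preserves $\cG_k$ and $R$, hence also $\Rup_k$. Law invariance for all gambles follows by approximating $X$ uniformly with $\lfloor nX\rfloor/n$.
\end{proof}

For $k=1$, formula \eqref{eq:low} reads
\begin{equation}
\label{eq:TM}
\Rlow_1(X)=\sup_{0<t<1}\Lambda_{\phi_{\{t\}}}(X)=\sup_{0<t<1}\left\{\frac{\phi(t)}{t}\int_0^tX^*\dd\mu+\frac{1-\phi(t)}{1-t}\int_t^1X^*\dd\mu\right\},
\end{equation}
which is $TM_\phi(X)$. The bounds \eqref{eq:fw} are thus the outer terms of the chain
\[
TM_\phi=\Rlow_1\le\Rlow_2\le\dots\le R\le\dots\le\Rup_2\le\Rup_1\le\Lambda_\phi .
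\]
When $\phi$ is concave, $\Lambda_\phi$ lies in $[R]_1$ and the last inequality is an equality.

\subsection{When a Stratum Is a Single Point}

\citet{fw2024} proved that $\beta\E+(1-\beta)\cvar_\alpha$ is determined by its upper probability for $\alpha,\beta\in[0,1)$. Apart from the boundary values of these parameters, there are no other examples.

\begin{theorem}
\label{thm:collapse}
\begin{enumerate}[label=(\alph*)]
\item Let $R$ be spectral. Then $[R]_k=\{R\}$ if and only if $R$ is a convex combination of $\E$ and at most $k$ of the risk measures $\cvar_\alpha$, $0<\alpha\le1$.
\item Let $R\in\fR$ be arbitrary. Then $[R]_1=\{R\}$ if and only if $R=\beta\E+(1-\beta)\cvar_\alpha$ for some $\alpha,\beta\in[0,1]$.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:collapse}. Every other upper probability leaves a choice of risk measure, and we now ask how much that choice can matter.

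\section{The Width of a Stratum}
\label{sec:width}

Our sharp constants are all expressed through one function. For $\gamma\ge0$, let $U_\gamma$ vanish on $(-\infty,0)$ and satisfy
\begin{equation}
\label{eq:renewal}
U_\gamma(u)=1+\gamma\int_{u-1}^uU_\gamma(x)\dd x,\qquad u\ge0 .
\end{equation}
By Gr\"onwall's inequality there is at most one locally bounded solution. It has two classical expressions for $u\ge0$:
\begin{equation}
\label{eq:U}
U_\gamma(u)=\sum_{n\ge0}\gamma^n\Pr(\xi_1+\dots+\xi_n\le u)=\sum_{j=0}^{\lfloor u\rfloor}\frac{(-\gamma(u-j))^j}{j!}\,e^{\gamma(u-j)} ,
\end{equation}
where the $\xi_i$ are independent and uniform on $[0,1]$. The first is checked by conditioning on $\xi_1$. The second is checked from $U_\gamma(0)=1$ and $U_\gamma'(u)=\gamma(U_\gamma(u)-U_\gamma(u-1))$ at noninteger $u>0$. They show that $U_\gamma(u)$ is continuous and nondecreasing in each of $u\ge0$ and $\gamma\ge0$. The number $U_1(k)$ is the expected number of uniform summands needed to exceed $k$, so Wald's identity gives $2k<U_1(k)<2k+2$. We also define
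\[
F_k(r)\coloneqq\inf_{\gamma\ge0}\left\{\gamma r+\frac1{U_\gamma(k)}\right\},\qquad0\le r\le1 .
\]
Since $U_\gamma(1)=e^\gamma$, we have $F_1(r)=r(1+\log(1/r))$ for $r>0$.

\subsection{Rounding Down to $k$ Levels}

For a finite set $A\subset(0,1]$ and $v\in[0,1]$, let $\fl{v}{A}$ be the largest element of $A\cup\{0\}$ that does not exceed $v$. For a random variable $V$ with values in $[0,1]$, put
\[
\sigma_k(V)\coloneqq\sup_{|A|\le k}\E\,\fl{V}{A}.
\]
This is the largest mean that can be retained when $V$ is rounded down to $k$ positive levels.

\begin{lemma}
\label{lem:round}
Let $\gamma\ge0$ and $0<r\le1$.
\begin{enumerate}[label=(\alph*)]
\item The sets $A_\theta\coloneqq\{U_\gamma(\theta+j)/U_\gamma(k):j=0,\dots,k-1\}$, $0\le\theta<1$, satisfy
\[
v\le\frac1{U_\gamma(k)}+\gamma\int_0^1\fl{v}{A_\theta}\dd\theta\qquad\text{for all }v\in[0,1].
\]
\item As $V$ ranges over the random variables with finitely many values in $[0,1)$,
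\[
\sup_V\big(\E V-\gamma\sigma_k(V)\big)=\frac1{U_\gamma(k)},\qquad\sup\{\E V:\sigma_k(V)\le r\}=F_k(r).
\]
\end{enumerate}
\end{lemma}

Appendix~\ref{app:round} contains the proof. This scalar problem has close relatives. For $k=1$ it compares a single posted price with perfect price discrimination. In that setting the constant $1/e$ is due to \citet{bergemann2008}, and bounds involving the Lambert function were found by \citet{elmachtoub2021}. Randomly shifted ladders of levels are standard in online bidding \citep{chrobak2008}. A delay equation of the type \eqref{eq:renewal} also governs a bidding problem with a bounded number of rounds in the recent preprint \citet{rounds2026}.

The next lemma shows that every instance of the rounding problem occurs, up to a small error, inside the stratum of a spectral risk measure. It is the source of all our sharpness statements.

\begin{lemma}
\label{lem:transfer}
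Let $V$ take finitely many values in $[0,1)$, and let $\eta>0$.
\begin{enumerate}[label=(\alph*)]
\item There are a spectral $R=\Lambda_\psi$ with $\psi(0+)=0$ and a gamble $0\le X\le1$ with $\E X\le\eta$ such that
\[
R(X)=\E V,\qquad\Rlow_k(X)\le\sigma_k(V)+\eta .
\]
\item For every $L\in(1,\infty)$ there are a spectral $R=\Lambda_\psi$ with $\psi'(0)=L$ and a gamble $X\ge0$ such that
\[
R(X)=1+(L-1)\E V,\qquad\Rlow_k(X)\le1+(L-1)(\sigma_k(V)+\eta).
\]
\end{enumerate}
\end{lemma}

The construction is given in Appendix~\ref{app:transfer}. It spreads the values of $V$ over widely separated tail probabilities. Between such probabilities, affine interpolation of the distortion does hardly better than rounding down.

\subsection{Bounded Losses}

Approximating a gamble $0\le X\le1$ on a fixed grid shows that two risk measures which agree on $\cG_k$ differ at $X$ by at most $1/(k+1)$. The exact answer is as follows.

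\begin{theorem}
\label{thm:frontier}
Let $R$ and $S$ be coherent risk measures, not necessarily law invariant, which agree on $\cG_k$. Then
\begin{align}
R(X)&\le F_k(S(X))&&\text{whenever }0\le X\le1,\label{eq:frontier}\\
|R(X)-S(X)|&\le\frac{\esssup X-\essinf X}{U_1(k)}&&\text{for every gamble }X.\label{eq:additive}
\end{align}
Both bounds are sharp, even when $R$ is spectral and $S=\Rlow_k$. That is, over such pairs and over $0\le X\le1$, the supremum of $R(X)$ subject to $S(X)\le r$ equals $F_k(r)$ for every $r\in(0,1]$, and the supremum of $R(X)-S(X)$ equals $1/U_1(k)$.
\end{theorem}

\begin{proof}
Fix $\gamma\ge0$, and first let $0\le X\le1$ be simple. The gambles $Y_\theta\coloneqq\fl{X}{A_\theta}$ belong to $\cG_k$ and satisfy $Y_\theta\le X$. Hence $R(Y_\theta)=S(Y_\theta)\le S(X)$. They all lie in the finite dimensional space of functions of $X$, where Jensen's inequality applies. By Lemma~\ref{lem:round}(a),
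\[
R(X)\le\frac1{U_\gamma(k)}+\gamma\int_0^1R(Y_\theta)\dd\theta\le\frac1{U_\gamma(k)}+\gamma S(X).
\]
The inequality between the outer terms extends to all $0\le X\le1$ by uniform approximation. Taking the infimum over $\gamma$ gives \eqref{eq:frontier}. The choice $\gamma=1$, applied to both orderings of $R$ and $S$ after an affine normalization of $X$, gives \eqref{eq:additive}.

Sharpness of \eqref{eq:additive} follows from Lemma~\ref{lem:round}(b) with $\gamma=1$ and Lemma~\ref{lem:transfer}(a). For \eqref{eq:frontier}, choose $V$ with $\sigma_k(V)\le r$ and $\E V\ge F_k(r)-\eta$, and take $R$ and $X$ from Lemma~\ref{lem:transfer}(a). The gamble $X'=\frac{r}{r+\eta}X$ satisfies $\Rlow_k(X')\le r$ and $R(X')\ge\frac{r}{r+\eta}(F_k(r)-\eta)$. Now let $\eta\downarrow0$.
\end{proof}

\begin{example}
For $k=1,2,3$, the constants in \eqref{eq:additive} are
\[
\frac1e\approx0.368,\qquad\frac1{e^2-e}\approx0.214,\qquad\frac1{e^3-2e^2+e/2}\approx0.150 .
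\]
Thus two coherent decision makers who agree on every event can disagree about a gamble by almost $1/e$ of its range, and never by more. For $k=1$, the upper bound \eqref{eq:frontier} is the familiar estimate obtained by integrating Markov's inequality.
\end{example}

\subsection{Optimal Equivalence Constants}

To compare risk measures as norms, we need bounds on their ratio that do not involve the range of the loss. For $1<L<\infty$, let $\gamma_k(L)$ be the solution $\gamma>1$ of
\begin{equation}
\label{eq:gamma}
(\gamma-1)\,U_\gamma(k)=L-1 .
\end{equation}
It exists and is unique, since the left side increases continuously from $0$ to $\infty$ on $[1,\infty)$.

\begin{theorem}
\label{thm:ratio}
Let $R\in\fR$ have fundamental function $\phi$, let $S\in[R]_k$, and let $X\ge0$.
\begin{enumerate}[label=(\alph*)]
\item If $\phi'(0)\le L$ with $1<L<\infty$, then $R(X)\le\gamma_k(L)\,S(X)$. No smaller constant is valid for all spectral $R$ with $\phi'(0)=L$. Moreover,
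\begin{equation}
\label{eq:gammabounds}
1+\frac{\log L}{2(k+1)}\le\gamma_k(L)\le1+\frac{\log L}{k}.
\end{equation}
\item If $\phi(0+)\ge m$ with $0<m\le1$, then $R(X)\le\frac{F_k(m)}{m}\,S(X)$. No smaller constant is valid for all $R\in\fR$ with $\phi(0+)=m$.
\end{enumerate}
\end{theorem}

We give the proof in Appendix~\ref{app:ratio}. At order one, the two optimal constants are
\[
1+W\!\Big(\frac{L-1}{e}\Big)\qquad\text{and}\qquad1+\log\frac1m ,
\]
where $W$ is the principal branch of the Lambert function.

\begin{example}
For $\phi(t)=2t-t^2$, the ends of the stratum are the Dutch risk measure and MaxVar, and \citet{fw2024} obtain $K=4/3$. Theorem~\ref{thm:ratio} gives $\gamma_1(2)<1.279$ for this stratum and for every other one with $\phi'(0)=2$. The gain grows with $L$. For $\phi(t)=Lt-(L-1)t^{1+\varepsilon}$, the constant $K$ tends to $L$ as $\varepsilon\downarrow0$. With $L=100$ it therefore approaches $100$, while $\gamma_1(100)<3.63$.
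\end{example}

\subsection{Individual Strata}

A particular stratum may be much narrower than the widest one with the same $\phi'(0)$, as $\cvar_\alpha$ shows. We therefore consider
\[
\wdt_k(R)\coloneqq\sup\big\{\Rup_k(X)/\Rlow_k(X):X\ge0,\ X\ne0\big\}.
\]
Let $n(\phi)\in\{1,2,\dots,\infty\}$ be the supremum of the lengths of sequences $0<t_1<\dots<t_n\le1$ with
\begin{equation}
\label{eq:scales}
\phi(t_{i+1})\ge2\phi(t_i)\quad\text{and}\quad\phi^*(t_{i+1})\ge2\phi^*(t_i)\qquad(1\le i<n).
\end{equation}
Such sequences are a standard device in interpolation theory \citep{janson1981,brudnyi1991}. Here $n(\phi)$ counts the essentially different tail levels to which the upper probability responds.

\begin{theorem}
\label{thm:scales}
For every $R\in\fR$ with fundamental function $\phi$,
\[
\frac{n(\phi)}{8k(k+1)}\le\wdt_k(R)\le2n(\phi).
\]
In particular, at every order $k$, the width is infinite if and only if $\phi(0+)=0$ and $\phi'(0)=\infty$.
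\end{theorem}

Appendix~\ref{app:scales} contains the proof. To compare with \eqref{eq:K}, suppose $L=\phi'(0)<\infty$. On $(0,1/L]$ the function $\phi^*$ takes values in $[1/L,K/L]$, and on $[1/L,1]$ the function $\phi$ takes values in $[1/K,1]$. Each interval thus contains at most $1+\log_2K$ terms of a sequence satisfying \eqref{eq:scales}, and
\[
\wdt_1(R)\le4+4\log_2K .
\]
So the logarithmic improvement holds stratum by stratum. In the other direction, the nonequivalence found by Fr\"ohlich and Williamson persists at every finite order, for every risk measure with $\phi(0+)=0$ and $\phi'(0)=\infty$.

\section{Conclusion}

The stratification by upper probabilities is the first of a sequence of stratifications, and at each order every stratum has a smallest and a largest member. We have reduced the worst-case distance between these members to a scalar rounding problem and obtained the exact constants at all orders. For bounded losses, the worst case is the same with or without law invariance. For law invariant risk measures compared as norms, it grows only logarithmically with the tail weight $\phi'(0)$. Two questions remain open. We have determined the width of an individual stratum only up to factors depending on $k$, and for $k\ge2$ we have classified the one-point strata only among spectral risk measures.

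\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:collapse}}
\label{app:collapse}

\begin{proof}[Proof of (a)]
Let $R=\Lambda_\phi$ with $\phi\in\Phi$. Then $R$ is the largest member of $[R]_k$, so the stratum is a point exactly when $\sup_{T\in\cT_k}\Lambda_{\phi_T}=\Lambda_\phi$. The stated form of $R$ is equivalent to the following condition: there is a set $C\subset[0,1)$ with $|C|\le k$ such that $\phi$ is affine on each component of $[0,1]\setminus C$. A point $t\in C$ corresponds to $\cvar_{1-t}$, and $0\in C$ permits a jump at $0$.

Suppose that the condition holds. If $0\notin C$, then $\phi_C=\phi$. Otherwise, let $T$ be $C$ with $0$ replaced by a small $t>0$. Then $\phi_T\to\phi$ pointwise as $t\downarrow0$, and dominated convergence gives $\Rlow_k=R$.

Conversely, suppose $\Rlow_k=R$. For $X(\omega)=\omega$, the measure $\nu_X$ is Lebesgue measure. So there are $T_n\in\cT_k$ with $\int_0^1(\phi-\phi_{T_n})\dd\mu\to0$. Adding nodes only increases $\phi_{T_n}$, so we may assume $|T_n|=k$. Along a subsequence, $\phi_{T_n}\to\phi$ almost everywhere, and the ordered points of $T_n$ converge to points forming a set $C\subset[0,1]$ with $|C|\le k$.

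Let $J\subset[0,1]\setminus C$ be a nondegenerate compact interval. For large $n$ the function $\phi_{T_n}$ is affine on $J$, so it converges uniformly on $J$ to an affine function that equals $\phi$ almost everywhere. The two agree on $J\setminus\{0\}$ by continuity. If $0\in J$, both vanish there. Hence $\phi$ is affine on each component of $[0,1]\setminus C$. Since $\phi$ is continuous at $1$, we may remove $1$ from $C$.
\end{proof}

\begin{proof}[Proof of (b)]
Sufficiency follows from (a). Suppose $[R]_1=\{R\}$. It is enough to prove that $g=\phi-\id$ is concave, because then $R=\Lambda_\phi$ and (a) applies. For $0<r<1$, put
\[
a(r)\coloneqq\frac{g(r)}r,\qquad c(r)\coloneqq\frac{g(r)}{1-r},\qquad\Delta_r(x)\coloneqq\min\{a(r)x,\ c(r)(1-x)\}.
\]
Then $\phi_{\{r\}}=\id+\Delta_r$, and $\Delta_r\le g$ by \eqref{eq:star}.

Let $h$ be concave with $0\le h\le g$. Then $\id+h\in\Phi$ and $\max\{R,\Lambda_{\id+h}\}\in[R]_1$, so $\Lambda_{\id+h}\le R=\Rlow_1$. Evaluating at $\chi_{[0,s]}+M\chi_{[0,t]}$ and using \eqref{eq:TM}, we get
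\begin{equation}
\label{eq:test}
h(s)+Mh(t)\le\max_{s\le r\le t}\big\{\Delta_r(s)+M\Delta_r(t)\big\}\qquad(0<s<t<1,\ M>0).
\end{equation}
We may restrict $r$ to $[s,t]$ because, on $[s,t]$, we have $\Delta_r\le\Delta_s$ for $r<s$ and $\Delta_r\le\Delta_t$ for $r>t$. The maximum is attained by continuity.

Let $m=g(0+)$ and $\ell(x)=m(1-x)$. On $(0,1)$ we have $g(x)-\ell(x)=(c(x)-m)(1-x)\ge0$. If this function vanishes identically, then $g$ is concave. Otherwise, since $c$ is nondecreasing, there is $x_0\in[0,1)$ such that $g=\ell$ on $(0,x_0]$ and $g>\ell$ on $(x_0,1)$. The difference $g-\ell$ tends to $0$ at both ends of $(x_0,1)$.

\emph{Step 1: $g$ is a triangle to the right of $x_0$.} Fix $y\in(x_0,1)$. For small $\eta>0$, let $(s,t)$ be the component of $\{g>\ell+\eta\}$ that contains $y$. Then $x_0<s<t<1$, and $s\to x_0$ and $t\to1$ as $\eta\downarrow0$. Let $h$ be the piecewise affine interpolant of $g$ at $0,s,t,1$. By \eqref{eq:star}, $h$ is concave, and $h\le g$ outside $[s,t]$. On $[s,t]$ we have $h=\ell+\eta\le g$.

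Now \eqref{eq:test} yields $r\in[s,t]$ with $\Delta_r(s)=g(s)$ and $\Delta_r(t)=g(t)$. This means $a(r)=a(s)$ and $c(r)=c(t)$. So $a$ is constant on $[s,r]$ and $c$ is constant on $[r,t]$. Let $\eta\downarrow0$ along a sequence for which $r\to r_0\in[x_0,1]$. Then $a$ is constant on $(x_0,r_0)$ and $c$ is constant on $(r_0,1)$. If $r_0=1$, then $g=0$ on $(x_0,1)$. If $r_0=x_0$, then $c=m$ there. Both contradict $g>\ell$. Hence $x_0<r_0<1$, and on $(x_0,1]$,
\[
g(x)=\Delta(x)\coloneqq\min\{a_0x,\ c_0(1-x)\},\qquad a_0=a(r_0)>0,\quad c_0=c(r_0)>m .
\]

\emph{Step 2: $x_0=0$.} Suppose $x_0>0$. Then $\ell(x_0)=\Delta(x_0)>0$, so $m>0$, and $g=\max\{\ell,\Delta\}$ on $(0,1]$. Define $h(0)=0$ and
\[
h(x)=\min\big\{\tfrac12(\ell(x)+a_0x),\ c_0(1-x)\big\},\qquad0<x\le1 .
\]
This function is concave and satisfies $0\le h\le g$. Choose $s$ near $0$ with $h(s)>\Delta(s)$, and $t$ near $1$ with $h(t)=\Delta(t)>\ell(t)$. For large $M$,
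\[
h(s)+Mh(t)>\max\{\ell(s)+M\ell(t),\ \Delta(s)+M\Delta(t)\}.
\]
But $\Delta_r\le\ell$ for $r\le x_0$, and $\Delta_r\le\Delta$ for $r>x_0$ by concavity of $\Delta$. This contradicts \eqref{eq:test}. Therefore $x_0=0$, and $g=\Delta$ is concave.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\label{app:round}

\begin{proof}[Proof of (a)]
Write $w=U_\gamma/U_\gamma(k)$. There is nothing to prove if $v\le w(0)=1/U_\gamma(k)$. Otherwise $v=w(u)$ for some $u\in(0,k]$. For almost every $\theta$, exactly one point $x_\theta$ of $\theta+\mathbb{Z}$ lies in $(u-1,u)$. Either $x_\theta<0$ and $w(x_\theta)=0$, or $w(x_\theta)\in A_\theta$. Since $w(x_\theta)\le v$, in both cases $\fl{v}{A_\theta}\ge w(x_\theta)$. When $\theta$ is uniform on $[0,1)$, the point $x_\theta$ is uniform on $(u-1,u)$. So \eqref{eq:renewal} gives
\[
\frac1{U_\gamma(k)}+\gamma\int_0^1\fl{v}{A_\theta}\dd\theta\ge\frac1{U_\gamma(k)}+\gamma\int_{u-1}^uw(x)\dd x=w(u)=v .\qedhere
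\]
\end{proof}

\begin{proof}[Proof of (b)]
Taking expectations in (a) gives $\E V\le1/U_\gamma(k)+\gamma\sigma_k(V)$ for all $\gamma\ge0$. This bounds both suprema from above.

For the lower bounds, fix $N\ge2$, put $v_j=j/N$, and let $\cA$ be the family of subsets of $\{v_1,\dots,v_{N-1}\}$ with at most $k$ elements. If $V$ takes values in $\{v_0,\dots,v_{N-1}\}$, the supremum defining $\sigma_k(V)$ may be restricted to $\cA$. Indeed, levels above $v_{N-1}$ can be deleted, and the others can be raised to the nearest grid point.

\emph{Claim.} Let $\gamma\ge0$ and $\delta\in\mR$, and let $A$ be a random element of $\cA$ such that
\begin{equation}
\label{eq:dual}
v_j\le\delta+\gamma\,\E\fl{v_j}{A}\qquad(0\le j\le N-1).
\end{equation}
Then $\delta\ge1/U_\gamma(k)-1/N$.

To see this, put $u_0=0$, $u_j=\sum_{i=1}^j\Pr(v_i\in A)$ for $1\le j<N$, and $u_N=\infty$. Let $q=0$ on $(-\infty,0)$ and $q=v_j$ on $[u_{j-1},u_j)$ for $1\le j\le N$. The function $q$ is nondecreasing, and $q(k)=1$ because $u_{N-1}=\E|A|\le k$.

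Fix $j<N$. For $1\le i\le j$ we have $\Pr(\fl{v_j}{A}=v_i)\le u_i-u_{i-1}$, and these probabilities sum to at most one. So $\E\fl{v_j}{A}$ is the integral of $q$ over a subset of $[0,u_j)$ of measure at most one. By monotonicity of $q$,
\[
\E\fl{v_j}{A}\le\int_{u_j-1}^{u_j}q(x)\dd x .
\]
For $u\in[u_j,u_{j+1})$, it follows from \eqref{eq:dual} and monotonicity that
\[
q(u)=v_j+\frac1N\le\delta+\frac1N+\gamma\int_{u-1}^uq(x)\dd x .
\]
These intervals cover $[0,\infty)$. By \eqref{eq:renewal}, the function $D=\big(q-(\delta+1/N)U_\gamma\big)^+$ therefore satisfies $D(u)\le\gamma\int_0^uD(x)\dd x$ for $u\ge0$. Gr\"onwall's inequality gives $D=0$. Evaluating at $u=k$ proves the claim.

Now consider the finite zero-sum game in which the maximizer picks $j\in\{0,\dots,N-1\}$, the minimizer picks $A\in\cA$, and the payoff is $v_j-\gamma\fl{v_j}{A}$. Let $\delta$ be its value. An optimal mixed strategy of the minimizer satisfies \eqref{eq:dual}. By the minimax theorem, an optimal mixed strategy of the maximizer is the law of a $V$ with
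\[
\E V-\gamma\sigma_k(V)=\delta\ge\frac1{U_\gamma(k)}-\frac1N .
\]

Next consider the linear program that maximizes $\sum_jp_jv_j$ over probability vectors $(p_0,\dots,p_{N-1})$, subject to $\sum_jp_j\fl{v_j}{A}\le r$ for all $A\in\cA$. It is feasible and bounded. By duality, its value is $\delta+r\sum_A\lambda_A$ for some $\delta\in\mR$ and $\lambda_A\ge0$ satisfying $v_j\le\delta+\sum_A\lambda_A\fl{v_j}{A}$ for all $j<N$. This is \eqref{eq:dual} with $\gamma=\sum_A\lambda_A$ and with $A$ distributed as $\lambda/\gamma$ (arbitrarily if $\gamma=0$). By the claim, the value is at least $\gamma r+1/U_\gamma(k)-1/N\ge F_k(r)-1/N$. Letting $N\to\infty$ proves both identities.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}
\label{app:transfer}

Let $V$ take the value $v_j$ with probability $p_j$. For $0<\varepsilon<1$, put $\rho=1-\varepsilon^\varepsilon$, which tends to $0$ as $\varepsilon\downarrow0$. Fix $\varepsilon$ so small that $\rho+\varepsilon\le\eta$ and $\max_jv_j\le\varepsilon^\varepsilon$. For part (b), also require $(L-1)\varepsilon\le1$. Given $T\in\cT_k$ and $s\in(0,1]$, we denote by $t<s\le t'$ the consecutive nodes around $s$. The weight of $t'$ in the affine interpolation at $s$ is
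\begin{equation}
\label{eq:weight}
\frac{s-t}{t'-t}\le\frac s{t'} .
\end{equation}

\begin{proof}[Proof of (a)]
Let $\psi(s)=s^\varepsilon$, $s_j=v_j^{1/\varepsilon}\le\varepsilon$, and $X=\sum_jp_j\chi_{[0,s_j]}$. Then $0\le X\le1$, $\E X\le\varepsilon$, and $\Lambda_\psi(X)=\E V$. Note that $\psi(x)\le\psi(\varepsilon x)+\rho$ for all $x\in[0,1]$.

Given $T\in\cT_k$, put $A=\{\psi(\varepsilon x):x\in T\}$. We claim that
\begin{equation}
\label{eq:ta}
\psi_T(s)\le\fl{\psi(s)}{A}+\rho+\varepsilon\qquad(0\le s\le\varepsilon).
\end{equation}
This is clear for $s=0$. If $0<s\le\varepsilon t'$, then \eqref{eq:weight} gives
\[
\psi_T(s)\le\psi(t)+\varepsilon\le\psi(\varepsilon t)+\rho+\varepsilon ,
\]
and $\psi(\varepsilon t)$ is an element of $A\cup\{0\}$ that does not exceed $\psi(s)$. If $s>\varepsilon t'$, then $t'<1$, so $t'\in T$. In this case $\psi_T(s)\le\psi(t')\le\psi(\varepsilon t')+\rho$, and $\psi(\varepsilon t')$ is an element of $A$ that does not exceed $\psi(s)$. This proves \eqref{eq:ta}. Consequently
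\[
\Lambda_{\psi_T}(X)=\sum_jp_j\psi_T(s_j)\le\E\fl{V}{A}+\eta\le\sigma_k(V)+\eta ,
\]
and we conclude by \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of (b)]
Let $f(s)=1-s^\varepsilon$ and $\psi(s)=s+(L-1)sf(s)$. The function $\psi$ is concave, with $\psi(1)=1$, $\psi'(0)=L$ and $\psi'(1)=1-(L-1)\varepsilon\ge0$. Thus $\psi\in\Phi$. Choose $s_j\in(0,1]$ with $f(s_j)=v_j$, and let $X=\sum_j(p_j/s_j)\chi_{[0,s_j]}$. Then $\Lambda_\psi(X)=1+(L-1)\E V$.

For $x\in(0,1]$, write $\tilde x=\min\{x/\varepsilon,1\}$. Since $x\ge\varepsilon\tilde x$, we have $f(x)\le f(\tilde x)+\rho$. Given $T\in\cT_k$, put $A=\{f(\tilde x):x\in T\}\setminus\{0\}$. If a node $x$ satisfies $x>\varepsilon s$, then $\tilde x\ge s$. So $f(\tilde x)$ is an element of $A\cup\{0\}$ that does not exceed $f(s)$, and
\begin{equation}
\label{eq:tb}
f(x)\le\fl{f(s)}{A}+\rho .
\end{equation}
Write $\psi_T(s)=s+(L-1)s\,b(s)$. If $t>\varepsilon s$, then $b(s)\le f(s)\le f(t)$, and we apply \eqref{eq:tb} with $x=t$. If $t\le\varepsilon s$, then \eqref{eq:weight} gives $s\,b(s)\le tf(t)+sf(t')$. Hence $b(s)\le\varepsilon+f(t')$, and we apply \eqref{eq:tb} with $x=t'$. In both cases $b(s)\le\fl{f(s)}{A}+\eta$. Therefore
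\[
\Lambda_{\psi_T}(X)=1+(L-1)\sum_jp_j\,b(s_j)\le1+(L-1)(\sigma_k(V)+\eta),
\]
and \eqref{eq:low} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratio}}
\label{app:ratio}

\begin{proof}[Proof of (a)]
Put $\gamma=\gamma_k(L)$, and let $A_\theta$ be the sets of Lemma~\ref{lem:round}(a) for this $\gamma$.

\emph{The inequality.} Let $\psi$ belong to a Kusuoka set of $R$, and write $\psi(s)=s+(L-1)sf(s)$ for $0<s\le1$. Since $s\le\psi(s)\le\phi(s)\le Ls$, the function $f$ takes values in $[0,1]$. It is continuous and nonincreasing, and $f(1)=0$.

For each $a\in A_\theta$ in the range of $f$, let $t_a\in(0,1)$ be the largest solution of $f(t)=a$. These points form a set $T\in\cT_k$. If $\fl{f(s)}{A_\theta}=a>0$, then $f$ takes the value $a$ on $[s,1)$, so $s\le t_a$. Concavity of $\psi_T$ then gives $\psi_T(s)/s\ge\psi_T(t_a)/t_a=1+(L-1)a$. Together with $\psi_T\ge\id$, this shows that
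\[
s\big(1+(L-1)\fl{f(s)}{A_\theta}\big)\le\psi_T(s)\qquad(0<s\le1).
\]
By Theorem~\ref{thm:extremes}, for every $\theta$ the integral of the left side against $\nu_X$ is at most $\Rlow_k(X)\le S(X)$. On the other hand, Lemma~\ref{lem:round}(a) and \eqref{eq:gamma} give
\[
\psi(s)\le\gamma\int_0^1s\big(1+(L-1)\fl{f(s)}{A_\theta}\big)\dd\theta .
\]
Integrating against $\nu_X$ and using Tonelli's theorem, we obtain $\Lambda_\psi(X)\le\gamma S(X)$. Now take the supremum over $\psi$.

\emph{Sharpness.} Let $\eta>0$. By Lemma~\ref{lem:round}(b) and \eqref{eq:gamma}, there is a $V$ with
\[
1+(L-1)\E V\ge\gamma\big(1+(L-1)\sigma_k(V)\big)-(L-1)\eta .
\]
Lemma~\ref{lem:transfer}(b) supplies a spectral $R$ with $\phi'(0)=L$ and a gamble $X\ge0$ such that $R(X)\ge1$ and
\[
R(X)\ge\gamma\Rlow_k(X)-(\gamma+1)(L-1)\eta .
\]
Hence $R(X)/\Rlow_k(X)\ge\gamma/\big(1+(\gamma+1)(L-1)\eta\big)$, which tends to $\gamma$ as $\eta\downarrow0$.

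\emph{The estimates \eqref{eq:gammabounds}.} The function $H=1+(\gamma-1)U_\gamma$ equals $1$ on $[-1,0)$, has $H(k)=L$, and satisfies
\[
H(u)=\gamma\int_{u-1}^uH(x)\dd x\qquad(u\ge0).
\]
Choose $\lambda>0$ with $\gamma=\lambda/(1-e^{-\lambda})$. Then $e^{\lambda u}$ and $e^{\lambda(u+1)}$ satisfy the same equation, and they enclose $H$ on $[-1,0)$. Gr\"onwall's inequality, applied to the positive parts of the differences, shows that they enclose $H$ on $[0,\infty)$ too. Thus $\lambda k\le\log L\le\lambda(k+1)$. It remains to use the elementary bounds $1+\lambda/2\le\lambda/(1-e^{-\lambda})\le1+\lambda$.
\end{proof}

\begin{proof}[Proof of (b)]
We may assume $\|X\|_\infty=1$. For $0<x<1$ we have $S(X)\ge x\,\phi(\mu(X>x))\ge xm$, so $S(X)\ge m$. By its definition, $F_k(r)/r$ is nonincreasing in $r$. Hence \eqref{eq:frontier} gives $R(X)/S(X)\le F_k(m)/m$.

For sharpness, choose $V$ with $\sigma_k(V)\le m$ and $\E V\ge F_k(m)-\eta$. Let $\psi$ and $X$ be as in Lemma~\ref{lem:transfer}(a), and put
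\[
Q=m\cvar_1+(1-m)\E,\qquad R=\max\{\Lambda_\psi,Q\},\qquad S=\max\Big\{\sup_{T\in\cT_k}\Lambda_{\psi_T},\ Q\Big\}.
\]
Then $S\in[R]_k$ by Theorem~\ref{thm:extremes}, and $\phi(0+)=m$. We have $R(X)\ge F_k(m)-\eta$. Since $0\le X\le1$ and $\E X\le\eta$, we also have $S(X)\le m+\eta$. Let $\eta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scales}}
\label{app:scales}

\begin{proof}
\emph{Upper bound.} Assume $n(\phi)<\infty$, let $X\ge0$, and put $M=\Rlow_k(X)$. By \eqref{eq:TM} and $\E\le\Rlow_1\le\Rlow_k$,
\begin{equation}
\label{eq:marc}
\frac{\phi(t)}t\int\min\{s,t\}\dd\nu_X(s)=\frac{\phi(t)}t\int_0^tX^*\dd\mu\le M\qquad(0<t\le1).
\end{equation}
Set $r_1=1$. Given $r_i>0$, let $r_{i+1}$ be the largest $t>0$ with $\phi(t)\le\phi(r_i)/2$ and $\phi^*(t)\le\phi^*(r_i)/2$. If there is no such $t$, put $r_{i+1}=0$ and stop. The intervals $J_i=(r_{i+1},r_i]$ partition $(0,1]$, and there are at most $n(\phi)$ of them. Since $\phi$ and $\phi^*$ are nondecreasing, either $\phi>\phi(r_i)/2$ throughout $J_i$, or $\phi^*>\phi^*(r_i)/2$ throughout $J_i$.

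In the first case, \eqref{eq:marc} gives $\phi(r_i)\,\nu_X([t,r_i])\le2M$ for all $t\in J_i$. Letting $t\downarrow r_{i+1}$, we get $\int_{J_i}\phi\dd\nu_X\le2M$. In the second case, $\phi(s)\le2s\phi(r_i)/r_i$ on $J_i$, and \eqref{eq:marc} with $t=r_i$ gives the same bound. Summing over $i$ yields $\Rup_k(X)\le\Lambda_\phi(X)\le2n(\phi)M$.

\emph{Lower bound.} We first construct a spectral minorant of $\Rup_k$. With $g=\phi-\id$, define $\hat g(0)=0$ and
\[
\hat g(s)=\min\left\{1-s,\ \inf_{0<t<1}g(t)\Big(\frac st+\frac{1-s}{1-t}\Big)\right\},\qquad0<s\le1 .
\]
This function is concave. We have $g\le\hat g$ by \eqref{eq:star}, and $\hat g\le2g$ by taking $t=s$. Therefore $\psi\coloneqq\id+\hat g/(2k)$ belongs to $\Phi$, and
\[
\frac{\phi}{2k}\le\psi\le\id+\frac gk .
\]
After a translation and a rearrangement, any $Y\in\cG_k$ has the form $\sum_{j=1}^ky_j\chi_{[0,s_j]}$ with $y_j\ge0$ and $0<s_j<1$. For each $j$, \eqref{eq:TM} gives
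\[
R(Y)\ge\Lambda_{\phi_{\{s_j\}}}(Y)\ge\E Y+y_jg(s_j).
\]
Averaging over $j$ shows that $R(Y)\ge\Lambda_\psi(Y)$. Thus $\max\{R,\Lambda_\psi\}\in[R]_k$, and so $\Rup_k\ge\Lambda_\psi\ge\Lambda_\phi/(2k)$ on nonnegative gambles.

Let $t_1<\dots<t_n$ satisfy \eqref{eq:scales}, and put $X=\sum_i\chi_{[0,t_i]}/\phi(t_i)$. Then $\Lambda_\phi(X)=n$, so $\Rup_k(X)\ge n/(2k)$. For a set $E$ of measure $s>0$, summing two geometric series gives
\[
\int_EX\dd\mu\le\sum_{t_i\le s}\phi^*(t_i)+s\sum_{t_i>s}\frac1{\phi(t_i)}\le4\phi^*(s).
\]
Hence $R\big(\E[X\mid E]\,\chi_E\big)=\frac{\phi(s)}s\int_EX\dd\mu\le4$. Since $X=X^*$ and each partition $\cP_T$ has at most $k+1$ cells, subadditivity and \eqref{eq:low} give $\Rlow_k(X)\le4(k+1)$. This proves the lower bound.

Finally, arbitrarily long sequences satisfying \eqref{eq:scales} exist exactly when $\phi(0+)=0$ and $\phi^*(0+)=0$. The second condition says that $\phi'(0)=\infty$.
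\end{proof}

\end{document}
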